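# Nonsmooth Bregman divergence for large-dimensional binary regression: a sharp condition for root-$n$ consistency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Every concave function $q$ generates a Bregman divergence, but the oracle theory for the resulting estimators assumes that $q$ has four continuous derivatives. We determine how far this assumption can be weakened in a correctly specified binary regression with $p_n=o(n)$ parameters and a bounded parameter set. The two-dimensional marginal densities of the predictors are assumed to obey upper and lower bounds, and the singularities of $q$ to lie in a compact range that the data cover. The minimizer of the empirical divergence is then $(n/p_n)^{1/2}$-consistent if and only if $q''$ is a locally square-integrable function. Whether or not this holds, the exact order of the error solves one equation, a sandwich formula with $q''$ smoothed at the scale of the error itself. We describe all orders that occur; they fill the range from $(p_n/n)^{1/2}$ to $(p_n/n)^{1/3}$. For Gaussian predictors and diverging $p_n$, we also find the leading constant and the excess misclassification risk. The error formulae extend to suitably weighted $L_1$-penalized estimators with any number of irrelevant predictors.

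*Some key words*: Consistency; Cube root asymptotics; Loss function; Lower bound; Proper scoring rule; Sandwich formula; Spin glass.

## 1. INTRODUCTION

A Bregman divergence is built from a concave generating function $q$, and its expectation is minimized at the true conditional mean whatever $q$ is. Zhang et al. (2010) used this fact to extend the penalized likelihood theory of Fan & Peng (2004) to general losses. They obtained an $(n/p_n)^{1/2}$-consistent local minimizer when $p_n^4/n\to0$ and an oracle property when $p_n^5/n\to0$. They also concluded that the choice of loss matters little for classification.

Their examples of divergences include losses generated by a piecewise linear $q$, yet their theorems on estimation require $q^{(4)}$ to be continuous and $q''$ to be negative. Their limiting variance involves only $q''$. This raises two questions. Which concave functions retain the usual rate, and what happens for the others?

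Earlier work treats the two ends of the class. For smooth losses the restrictions on dimension have been greatly relaxed (Zhang et al., 2016; Ostrovskii & Bach, 2021). The misclassification loss gives the maximum score estimator of Manski (1975), which converges at the rate $n^{-1/3}$ in fixed dimension (Kim & Pollard, 1990). Mukherjee et al. (2021) bounded its error by $\{(p_n/n)\log(n/p_n)\}^{1/3}$ in growing dimension, and Liu et al. (2026) recovered the root-$n$ rate through surrogate losses. Intermediate rates are familiar when the model has a cusp (Prakasa Rao, 1968), but here the model is regular and only the loss is singular. We know of no earlier criterion that separates the regular generators from the rest.

We give such a criterion, together with upper and lower bounds on the error that match without logarithmic factors for each individual $q$. For Gaussian predictors we also identify the constant. The results concern binary responses, a model without intercept, continuously distributed predictors and global minimizers over a bounded set. They say nothing about computation.

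The constant comes from comparing the criterion with a Gaussian field in a quadratic well, a model studied by Mézard & Parisi (1991) and Fyodorov & Sommers (2007). Klimovsky (2012) treated such fields rigorously through their restrictions to spheres, which are spin glasses. We use the ground state formula of Chen & Sen (2017); see also Jagannath & Tobasco (2017). The comparison uses Lindeberg's method, as in Chatterjee (2006) and Dembo et al. (2017). Reading the error from a maximization over radii follows Chatterjee (2014). Conditions and proofs are in the Appendix.

## 2. THE DIVERGENCE AND ITS ESTIMATOR

### 2·1. *The curvature measure*

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)\in\mathbb R^{p_n}\times\{0,1\}$, with
$$
\mathrm{pr}(Y=1\mid X)=\mu(X^{\mathrm T}\beta_0),\qquad \|\beta_0\|=\tau>0,
$$
where $\mu$ is a known increasing inverse link. For a finite concave function $q$ on $[0,1]$ with left derivative $q'$, the divergence is $Q(y,m)=-q(y)+q(m)+(y-m)q'(m)$. Define a measure on the real line by $\nu[t,t')=q'\{\mu(t)\}-q'\{\mu(t')\}$. Integration by parts gives the mixture representation of Schervish (1989),
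$$
Q\{y,\mu(t')\}-Q\{y,\mu(t)\}=\int_{[t,t')}\{\mu(z)-y\}\,\nu(dz)\qquad(t\le t'). \tag{1}
$$
If $q$ is smooth, then $\nu$ has density $-q''(\mu)\mu'$. In general $\nu$ may have atoms or a singular continuous part.

Condition A in the Appendix places no restriction on the local structure of $\nu$ within a compact interval covered by the data, and requires a bounded density outside it. With the logit link it admits the deviance and quadratic losses. It excludes the exponential loss, whose density is unbounded in the tails. It also excludes a single atom at zero, which is the pure misclassification loss and does not identify the length of $\beta_0$. The assumption on the predictors holds for standard Gaussian vectors and for isotropic log-concave vectors, including those uniform on a cube.

### 2·2. *The smoothed sandwich and the estimator*

Let $\varphi_x$ be the $N(0,x)$ density. Put $V=\mu(1-\mu)$ and $\tilde\nu(dz)=\{V(z)\varphi_{\tau^2}(z)\}^{1/2}\nu(dz)$, and define
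$$
H=\int\mu'\varphi_{\tau^2}\,d\nu,\qquad
\Omega(x)=\int(\tilde\nu*\varphi_x)^2=\iint\varphi_{2x}(z-z')\,\tilde\nu(dz)\,\tilde\nu(dz'). \tag{2}
$$
For smooth $q$ and standard Gaussian $X$, the sandwich variance in a direction orthogonal to $\beta_0$ is $\Omega(0)/H^2$, where $\Omega(0)$ denotes the limit at zero. For other $q$ this limit may be infinite. By Plancherel's identity,
$$
\Omega(x)=\frac1{2\pi}\int e^{-x\lambda^2}\Big|\int e^{i\lambda z}\tilde\nu(dz)\Big|^2d\lambda. \tag{3}
$$
Formulae (2) and (3) show that
$$
\Omega(x)\text{ is nonincreasing},\qquad x^{1/2}\Omega(x)\text{ is nondecreasing and bounded}. \tag{4}
$$
Let $\delta_n$ be the unique positive root of
$$
\delta=\frac{p_n}{n}\,\frac{\Omega(\delta)}{H^2}. \tag{5}
$$
By (4), $c\,p_n/n\le\delta_n\le C(p_n/n)^{2/3}$ when $p_n\le n$.

Write the centred criterion as
$$
L_n(\beta)=\frac1n\sum_{i=1}^n\big[Q\{Y_i,\mu(X_i^{\mathrm T}\beta)\}-Q\{Y_i,\mu(X_i^{\mathrm T}\beta_0)\}\big].
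$$
Fix $b>\tau$. We call $\hat\beta$ a *near-minimizer* if $\|\hat\beta\|\le b$ and there are a constant $r_0>0$ and variables $\eta_n=o_P(1)$ such that, with probability tending to one,
$$
L_n(\hat\beta)\le L_n(\beta)+\eta_n\big(\delta_n+\|\hat\beta-\beta_0\|^2+\|\beta-\beta_0\|^2\big)\qquad(\|\beta-\beta_0\|\le r_0). \tag{6}
$$
Any point that minimizes $L_n$ over $\|\beta\|\le b$ to within $o_P(1/n)$ qualifies, and the extra slack accommodates the penalties of § 5. Existence of a good local minimizer would be uninformative here: if $q$ is piecewise linear, then $\beta_0$ itself is almost surely a local minimizer.

## 3. RATES OF CONVERGENCE WITH GENERAL PREDICTORS: $p_n=o(n)$

### 3·1. *Consistency*

THEOREM 1 (Exact order). *Assume Condition A in the Appendix and $p_n/n\to0$, where $p_n\ge2$ is fixed or tends to infinity. Then every near-minimizer satisfies $\|\hat\beta-\beta_0\|^2=O_P(\delta_n)$. Moreover,*
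$$
\lim_{\eta\to0}\ \liminf_{n\to\infty}\ \mathrm{pr}\big(\|\hat\beta-\beta_0\|^2>\eta\delta_n\big)
$$
*equals $1$ if $p_n\to\infty$, and is at least $1/2$ if $p_n$ is fixed.*

Consider the following property of the generator:
$$
q'\text{ is locally absolutely continuous on }(0,1),\text{ and }q''\text{ is locally square integrable}. \tag{7}
$$

THEOREM 2 (Necessary and sufficient smoothness). *Under the assumptions of Theorem 1, let $\hat\beta$ be a near-minimizer.*

(i) *We have $\|\hat\beta-\beta_0\|=O_P\{(p_n/n)^{1/2}\}$ if and only if (7) holds.*

(ii) *If (7) holds and $p_n$, $\beta_0$ and the distribution of $X$ are fixed, then $n^{1/2}(\hat\beta-\beta_0)\to N(0,J^{-1}IJ^{-1})$ in distribution. Here $J=-E\{q''(\mu)\mu'^2XX^{\mathrm T}\}$ and $I=E\{Vq''(\mu)^2\mu'^2XX^{\mathrm T}\}$, with $\mu$, $\mu'$ and $V$ evaluated at $X^{\mathrm T}\beta_0$.*

Thus the four derivatives assumed by Zhang et al. (2010) can be reduced to two derivatives in $L_2$, and no further. Neither strict concavity of $q$ nor convexity of the criterion is needed. Their assumptions on the predictors differ from ours, since they allow discrete predictors and require bounded ones. In fixed dimension, the uniform distribution on a cube satisfies both.

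### 3·2. *The possible rates*

*Example* 1. Take the logit link and $q(m)=-|2m-1|^\gamma$ with $1<\gamma\le2$. These generators are strictly concave and continuously differentiable. Up to constant factors, they join the misclassification loss at $\gamma=1$ to the quadratic loss at $\gamma=2$. Condition A holds for every isotropic log-concave design. The density of $\nu$ behaves as $|z|^{\gamma-2}$ near zero, so $\nu[jh,(j+1)h)\asymp h^{\gamma-1}(1+|j|)^{\gamma-2}$ there. By Lemma 1 in the Appendix, $\|\hat\beta-\beta_0\|$ has exact order
$$
\delta_n^{1/2}\asymp
\begin{cases}
(p_n/n)^{1/2}, & \gamma>3/2,\\
\{(p_n/n)\log(n/p_n)\}^{1/2}, & \gamma=3/2,\\
(p_n/n)^{1/(5-2\gamma)}, & \gamma<3/2.
\end{cases}
$$

By (2), $x^{1/2}\Omega(x)$ has a positive limit at zero exactly when $\nu$ has an atom. The slowest order, $(p_n/n)^{1/3}$, therefore occurs exactly when $q$ has a kink. The next result shows that (4) is the only constraint on the rates in between.

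PROPOSITION 1 (Attainable rates). *Assume Conditions A1 and A2. Let $\Omega^\circ$ be positive and nonincreasing on $(0,1]$, with $x^{1/2}\Omega^\circ(x)$ nondecreasing. Then some strictly concave $q$ satisfies Condition A3 and has $\Omega\asymp\Omega^\circ$ on $(0,1]$.*

In particular, a single loss can have an error exponent that oscillates between $1/3$ and $1/2$ as $n/p_n$ increases.

## 4. EXACT ERROR WITH GAUSSIAN PREDICTORS: $p_n\to\infty$, $p_n=o(n)$

### 4·1. *The leading constant*

Let $\Psi$ be the class of concave nondecreasing functions $\psi:(0,\infty)\to(0,\infty)$. Regard $d\psi$ as a measure on $[0,\infty)$ with mass $\psi(0+)$ at zero. With the convention $0\cdot\infty=0$, define
$$
\mathcal E_\Omega(t)=\frac12\inf_{\psi\in\Psi}\left\{\int_{[0,\infty)}\Omega\,d\psi+\int_0^t\frac{dx}{\psi(x)}\right\}. \tag{8}
$$

THEOREM 3 (Exact error). *Assume Condition A, $X\sim N(0,I_{p_n})$, $p_n\to\infty$ and $p_n/n\to0$. The function*
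$$
t\mapsto(p_n/n)^{1/2}\mathcal E_\Omega(t)-Ht/2
$$
*has a unique maximizer $t_n$, and $t_n\asymp\delta_n$. Let $m_n$ be the maximum. Then every near-minimizer satisfies*
$$
\|\hat\beta-\beta_0\|^2/t_n\to1,\qquad -L_n(\hat\beta)/m_n\to1,\qquad \beta_0^{\mathrm T}(\hat\beta-\beta_0)/t_n^{1/2}\to0
$$
*in probability.*

The theorem needs no scaling property of $q$, so it covers the oscillating losses of § 3·2. When there is a scaling property, the constant is explicit.

COROLLARY 1 (Regular variation). *In Theorem 3, suppose that $\Omega$ is regularly varying at zero with index $-\alpha$, so that $0\le\alpha\le1/2$. Then, with $0^0=1$,*
$$
t_n\sim(1+\alpha)\alpha^{-\alpha/(1+\alpha)}\delta_n,\qquad m_n\sim\frac{1+\alpha}{1-\alpha}\,\frac{Ht_n}2.
$$

Under (7) we have $\alpha=0$, and $t_n\sim p_n\Omega(0)/(nH^2)$ is the usual sandwich value. In Example 1 with $\gamma<3/2$, rescaling (2) and dominated convergence give $\alpha=3/2-\gamma$. The excess expected loss of $\hat\beta$ is asymptotic to $Ht_n/2$. The apparent improvement $-L_n(\hat\beta)$ is $(1+\alpha)/(1-\alpha)$ times as large, whereas the two agree for smooth losses.

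### 4·2. *Normality and classification*

COROLLARY 2 (Asymptotic normality). *In Theorem 3, suppose that the distribution of $\hat\beta$ is invariant under orthogonal maps that fix $\beta_0$. Let $A_n$ be $k\times p_n$, with $k$ fixed, $A_n\beta_0=0$ and $A_nA_n^{\mathrm T}\to G$. Then $(p_n/t_n)^{1/2}A_n\hat\beta\to N(0,G)$ in distribution.*

The invariance can be enforced by applying an independent uniformly distributed orthogonal map to the predictors before fitting, and undoing it afterwards. Zhao et al. (2022) used the same symmetry for the logistic likelihood.

COROLLARY 3 (Classification). *In Theorem 3, let $\mu(z_0)=1/2$. The conditional misclassification risk of the rule $I(x^{\mathrm T}\hat\beta>z_0)$ exceeds the Bayes risk by $\mu'(z_0)\varphi_{\tau^2}(z_0)\,t_n\{1+o_P(1)\}$.*

Among generators satisfying (7), the loss therefore affects the excess risk only through a constant. For all other generators admitted by Condition A, the excess risk is of strictly larger order.

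## 5. WEIGHTED $L_1$-PENALTIES: $p_n$ ARBITRARY

Now let $\beta_0=(\beta_0^{(\mathrm I)\mathrm T},0)^{\mathrm T}$, where $\beta_0^{(\mathrm I)}$ has dimension $s_n$, and partition $X$ accordingly. Define $\delta_n$ by (5) with $s_n$ in place of $p_n$. Fix $0<a<\tau<b$, and let $\hat\beta$ minimize
$$
L_n(\beta)+\lambda_n\sum_{j=1}^{p_n}w_j|\beta_j|
$$
over $a\le\|\beta\|\le b$, to within $o_P(\delta_n)$. The nonnegative weights may depend on the data. Put
$$
w^{(\mathrm I)}_{\max}=\max_{j\le s_n}w_j,\qquad w^{(\mathrm{II})}_{\min}=\min_{j>s_n}w_j,\qquad B_n=1+\max_{i\le n,\,j>s_n}|X_{ij}|.
$$

THEOREM 4 (Penalized estimator). *Assume Condition A for $X^{(\mathrm I)}$ and $\beta_0^{(\mathrm I)}$, and $s_n/n\to0$, where $s_n\ge2$ is fixed or tends to infinity. Suppose that $\lambda_nw^{(\mathrm I)}_{\max}=o_P\{(\delta_n/s_n)^{1/2}\}$ and that $\lambda_nw^{(\mathrm{II})}_{\min}/B_n\to\infty$ in probability. Then $\|\hat\beta^{(\mathrm{II})}\|_1=o_P(\delta_n)$, and $\hat\beta^{(\mathrm I)}$ is a near-minimizer in the model containing only $X^{(\mathrm I)}$.*

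Theorems 1–3 thus apply to $\hat\beta^{(\mathrm I)}$ whenever their assumptions hold in the smaller model. We do not claim that $\hat\beta^{(\mathrm{II})}$ is exactly zero.

Suppose that the irrelevant predictors are bounded and (7) fails. Then $n\delta_n/s_n\to\infty$, so the conditions of Theorem 4 follow from $\lambda_nw^{(\mathrm I)}_{\max}=O_P(n^{-1/2})$ and $\lambda_nw^{(\mathrm{II})}_{\min}\to\infty$. These are the properties of the weights in Theorem 8 of Zhang et al. (2010). Even with such weights, the penalized estimator is not $(n/s_n)^{1/2}$-consistent.

## APPENDIX

Positive constants $c$ and $C$ do not depend on $n$ or the dimension, and $n$ is taken to be large. Expectations of suprema are outer expectations. The Bernstein, Efron–Stein, contraction, Dudley, Sudakov and Sudakov–Fernique inequalities are used in their standard forms (Boucheron et al., 2013; Vershynin, 2018).

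Condition A consists of the following, with $\tau$, $\mu$, $q$, $R$ and $K$ independent of $n$.

A1. The function $\mu$ maps $\mathbb R$ onto $(0,1)$ and is continuously differentiable, with $0<\mu'\le C$.

A2. For all orthonormal $e_1,e_2$, the pair $(X^{\mathrm T}e_1,X^{\mathrm T}e_2)$ has a density that is at most $Ce^{-c\|x\|}$ everywhere and at least $c$ on $\|x\|\le R$.

A3. For some $K<R\tau$, the measure $\nu$ has a bounded density outside $[-K,K]$, and $\nu([-K,K]\setminus\{0\})>0$.

The standard Gaussian distribution satisfies A2 for every $R$. Isotropic log-concave distributions satisfy it with $R=1/9$ (Lovász & Vempala, 2007; Klivans et al., 2009).

Let $\nu_0$ be the restriction of $\nu$ to $[-K,K]$ and let $\nu_1=\nu-\nu_0$. Write $p=p_n$, $\epsilon=p/n$, $e=\beta_0/\tau$, $T_0=X^{\mathrm T}\beta_0$ and $B(r)=\{\beta:\|\beta-\beta_0\|\le r\}$. Let $P_n$ denote the empirical mean. By (1), $L_n(\beta)=P_nf_\beta$, where
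$$
f_\beta=\int\{\mu(z)-Y\}\{I(X^{\mathrm T}\beta>z)-I(T_0>z)\}\,\nu(dz).
$$
Put $M(\beta)=E(f_\beta)$ and $G_n=L_n-M$. Define
$$
\omega(h)=h\,\Omega(h^2)^{1/2},\quad \kappa(h)=h^{-1/2}\omega(h),\quad r_n=\delta_n^{1/2},\quad \theta_n=(\epsilon/r_n)^{1/2},\quad \zeta_n=\epsilon^{1/5}\delta_n.
$$
By (4), $\omega(h)/h$ is nonincreasing and $\kappa$ is nondecreasing. Hence $\omega(\lambda h)\le(1+\lambda)\omega(h)$, and likewise for $\kappa$. By (5),
$$
\epsilon^{1/2}\omega(r_n)=H\delta_n,\qquad \epsilon\kappa(r_n)=H\delta_n\theta_n,\qquad \theta_n\le C\epsilon^{1/4}. \tag{9}
$$

LEMMA 1. *For all $t$ and $h>0$, we have $\nu_0[t,t+h]\le C\kappa(h)$ and $\int\nu_0[t,t+h]^2dt\le C\omega(h)^2$. If $h\le1$ and $m_j$ are the $\nu_0$-masses of consecutive half-open intervals of length $h$ that partition the line, then $\sum_jm_j^2\asymp h\Omega(h^2)$. Consequently $\int\nu_0[t,t+h)^2dt\ge c\,\omega(h)^2$ for $h\le1$.*

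*Proof.* We have $\nu_0\le C\tilde\nu$, and $\varphi_{2h^2}(y)\ge c/h$ for $|y|\le h$. So (2) gives $(\nu_0\times\nu_0)\{|z-z'|\le h\}\le C\kappa(h)^2$, which implies all three upper bounds.

Define $\Omega_0$ by (2) with $\nu_0$ in place of $\tilde\nu$. Outside $[-K,K]$, $\tilde\nu$ has a square-integrable density. Hence, for $h\le1$, $\Omega(h^2)\le C\Omega_0(h^2)+C\le C\Omega_0(h^2)$. Also
$$
h\Omega_0(h^2)\le C\sum_{j,k}e^{-c(j-k)^2}m_jm_k\le C\sum_jm_j^2.
$$
Integrating over translates of the partition gives the last assertion. □

LEMMA 2. *We have $M(\beta)\ge c\|\beta-\beta_0\|^2$ for $\|\beta\|\le b$, and $M(\beta)\le C\|\beta-\beta_0\|^2$ on $B(\tau/4)$. If $X\sim N(0,I_p)$ and $u\perp e$, then, uniformly in $p$,*
$$
M(\beta_0+ve+u)=\tfrac12(H\|u\|^2+H_1v^2)+o(\|u\|^2+v^2),\qquad H_1=\tau^{-2}\int z^2\mu'\varphi_{\tau^2}\,d\nu>0. \tag{10}
$$

*Proof.* Write $\beta=\beta_0+ve+u$ and $T=X^{\mathrm T}\beta=(1+v/\tau)T_0+\|u\|Z$, where $Z$ is the projection of $X$ on a unit vector orthogonal to $e$. Let $\chi$ be the density of $(T_0,Z)$. Then $M(\beta)$ is the expectation of $\int|\mu(z)-\mu(T_0)|\,\nu(dz)$, taken over $z$ between $T_0$ and $T$.

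By A2 and A3, $\chi\ge c$ on some rectangle $[-K-c_0,K+c_0]\times[-c_0,c_0]$. For $|z|\le K$ and $|Z|\le c_0$, put $d=vz/\tau+\|u\|Z$, so that $T-z=(1+v/\tau)(T_0-z)+d$. Choose $c_1>0$ with $c_1|1+v/\tau|\le1$ and $c_1|d|\le c_0$ for all $\|\beta\|\le b$. If $T_0-z$ has the opposite sign to $d$ and $|T_0-z|<c_1|d|$, then $z$ lies between $T_0$ and $T$. Therefore
$$
M(\beta)\ge c\iint_{|y|\le c_0}(vz/\tau+\|u\|y)^2\,dy\,\nu_0(dz)\ge c(v^2+\|u\|^2),
$$
by A3.

On $B(\tau/4)$, put $z'=(z-\|u\|y)/(1+v/\tau)$. Then
$$
M(\beta)=\iint\left[\int_z^{z'}\{\mu(t)-\mu(z)\}\chi(t,y)\,dt\right]dy\,\nu(dz).
$$
In the inner integral $|z|\le C(|t|+|y|)$. That integral is thus at most $C\|\beta-\beta_0\|^2(1+z^2+y^2)e^{-c(|z|+|y|)}$, which proves the upper bound. For Gaussian $X$, $\chi(t,y)=\varphi_{\tau^2}(t)\varphi_1(y)$, and dominated convergence gives (10). □

For two parameter values, let $T=X^{\mathrm T}\beta$ and $T'=X^{\mathrm T}\beta'$. Let $\Delta$ be the $\nu$-mass of the half-open interval between them. Then $|f_\beta-f_{\beta'}|\le\Delta$.

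LEMMA 3. *If $\beta,\beta'\in B(\tau/4)$ and $h=\|\beta-\beta'\|$, then $E(\Delta^k)\le k!\,C^kh\,\kappa(h)^k$ for all integers $k\ge2$.*

*Proof.* Write $T'=(1+\varrho)T+h'Z$, where $Z$ is the projection on a unit vector orthogonal to $\beta$, $|\varrho|\le h/\|\beta\|\le2/3$ and $|h'|\le h$. The density of $(T,Z)$ is at most $Ce^{-c(|t|+|z|)}$.

If the interval between $T$ and $T'$ meets $[-K,K]$, then $|T|\le3K+3h|Z|$, so $|T-T'|\le Ch(1+|Z|)$. Integrate first over $t$ and apply Lemma 1. The $k$th moment of the contribution from $\nu_0$ is at most
$$
C^k\omega(h)^2\kappa(h)^{k-2}\int(1+|z|)^ke^{-c|z|}dz\le k!\,C^kh\,\kappa(h)^k.
$$
The contribution from $\nu_1$ is at most $C|T-T'|$, with $k$th moment at most $k!\,C^kh^k$. This suffices because $\kappa(h)\ge ch^{1/2}$ and $k-1\ge k/2$. □

LEMMA 4. (i) *We have $E\{\sup_{\|\beta\|\le b}|G_n(\beta)|\}\le C\epsilon^{1/2}$.*

(ii) *Given $0<a'<b'$, there are variables $K_n$ with $E(K_n)\le C$ such that*
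$$
P_n\,\nu[X^{\mathrm T}\beta-\zeta,X^{\mathrm T}\beta+\zeta]\le K_n(\zeta+\zeta_n)\qquad(a'\le\|\beta\|\le b',\ 0\le\zeta\le1).
$$

(iii) *For $r_n\le r\le\tau/4$ and $0<\eta\le1$,*
$$
E\sup\big\{|G_n(\beta)-G_n(\beta')|:\beta,\beta'\in B(r),\ \|\beta-\beta'\|\le\eta r\big\}\le C\epsilon^{1/2}\omega(r)(\eta^{1/3}+\epsilon^{1/5}).
$$

*Proof.* (i) For each $z$, the half-spaces $\{x^{\mathrm T}\beta>z\}$ have Vapnik–Chervonenkis dimension at most $p+1$. Apply Dudley's bound and integrate over $\nu_0$. The part of $f_\beta$ due to $\nu_1$ is Lipschitz in $X^{\mathrm T}(\beta-\beta_0)$, so symmetrization and contraction bound it. They also show that $S_n=\sup_{\|d\|=1}P_n|X^{\mathrm T}d|$ has $E(S_n)\le C$.

(ii) Only $\nu_0$ needs attention. Let $\gamma$ range over a $\zeta_n^2$-net of the annulus, and let $z$ range over the multiples of $\zeta_n$ in $[-2,2]$. The logarithm of the number of pairs is at most $Cp\log(1/\epsilon)$. The variables
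$$
D_{\gamma,z}=\nu_0[X^{\mathrm T}\gamma+z-2\zeta_n,\ X^{\mathrm T}\gamma+z+2\zeta_n]
$$
have mean at most $C\zeta_n$ and are bounded by $C\kappa(r_n)$. Bernstein's inequality and (9) give
$$
E(\max P_nD_{\gamma,z})\le C\zeta_n+C\epsilon\kappa(r_n)\log(1/\epsilon)\le C\zeta_n.
$$
If $\gamma$ is the net point nearest to $\beta$, then
$$
\nu_0[X^{\mathrm T}\beta+z-\zeta_n,\ X^{\mathrm T}\beta+z+\zeta_n]\le D_{\gamma,z}+C|X^{\mathrm T}(\beta-\gamma)|/\zeta_n.
$$
The last term has empirical mean at most $CS_n\zeta_n$. Now cover $[-\zeta,\zeta]$ by at most $\zeta/\zeta_n+2$ of the intervals $[z-\zeta_n,z+\zeta_n]$.

(iii) We may assume that $\eta\ge\epsilon^{3/5}$. Chain through nets of $B(r)$ with meshes $h_k=2^{-k}r$. Start at $k=\lfloor\log_2(1/\eta)\rfloor$ and stop when $h_k\le\zeta_n^2$, which happens with $k\le C\log(1/\epsilon)$. At level $k$ there are at most $e^{Cp(k+1)}$ links, each of length at most $3h_k$. By Lemma 3 and Bernstein's inequality, their expected maximum is at most
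$$
C\big[\{\epsilon(k+1)\}^{1/2}\omega(h_k)+\epsilon(k+1)\kappa(h_k)\big]\le C\epsilon^{1/2}\omega(r)\big\{(k+1)^{1/2}2^{-k/2}+(k+1)\theta_n\big\}.
$$
The sum over $k$ obeys the stated bound. If $\gamma$ is the nearest point to $\beta$ in the last net, then
$$
|f_\beta-f_\gamma|\le\nu[X^{\mathrm T}\gamma-\zeta_n,X^{\mathrm T}\gamma+\zeta_n]+C|X^{\mathrm T}(\beta-\gamma)|/\zeta_n.
$$
By (ii), this final step contributes at most $C\zeta_n\le C\epsilon^{1/5}\epsilon^{1/2}\omega(r)$. □

For $u\perp e$, define
$$
W_n(v,u)=-\frac{G_n\{\beta_0+r_n(ve+u)\}}{H\delta_n},\qquad \Omega_n(x)=\frac{\Omega(\delta_nx)}{\Omega(\delta_n)},\qquad \Gamma_n(x)=\int_0^x\Omega_n.
$$
By Lemma 4(iii) and (9), on any fixed ball of values of $(v,u)$,
$$
E\sup\big\{|W_n(v,u)-W_n(v',u')|:|v-v'|^2+\|u-u'\|^2\le\eta^2\big\}\le C(\eta^{1/3}+\epsilon^{1/5}). \tag{11}
$$

LEMMA 5. *Uniformly over $(v,u)$ and $(v,u')$ in a fixed ball,*
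$$
p\,\mathrm{var}\{W_n(v,u)-W_n(v,u')\}\ge c\min(1,\|u-u'\|^2)-o(1).
$$
*If $X\sim N(0,I_p)$, the left side equals $2\Gamma_n(\|u-u'\|^2/2)+o(1)$.*

*Proof.* Let $\beta,\beta'$ be the corresponding parameters and let $h=r_n\|u-u'\|$. By (9), the left side is $\mathrm{var}(f_\beta-f_{\beta'})/\omega(r_n)^2$.

Put $D=|T-T_0|+|T'-T_0|$. The conditional variance of $f_\beta-f_{\beta'}$ given $X$ is $V(T_0)\Delta^2$, and its conditional mean is at most $CD\Delta$ in modulus. Also $|V(T_0)-V(T)|\le CD$. By Cauchy–Schwarz and Lemma 3, $E\{(D+D^2)\Delta^2\}\le Cr_n^{1/2}\omega(r_n)^2$. Hence
$$
\mathrm{var}(f_\beta-f_{\beta'})=E\{V(T)\Delta^2\}+o\{\omega(r_n)^2\}.
$$

Write $T'=T+hU$. The pair $(T,U)$ is the image of an orthonormal projection of $X$ under a matrix tending to $\mathrm{diag}(\tau,1)$. Its density $\chi_n$ is therefore at least $c$ on some rectangle $[-K-c_0,K+c_0]\times[-c_0,c_0]$. Lemma 1 gives $E\{V(T)\Delta^2\}\ge c\,\omega(h)^2$, which proves the lower bound.

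Now let $X$ be Gaussian. Let $\Delta(t,y)$ and $\tilde\Delta(t,y)$ be the masses under $\nu$ and $\tilde\nu$ of the interval between $t$ and $t+hy$. Plancherel's identity and (3) give
$$
\iint\tilde\Delta(t,y)^2\varphi_1(y)\,dt\,dy=2\int_0^{h^2/2}\Omega=2\,\omega(r_n)^2\,\Gamma_n(\|u-u'\|^2/2).
$$
Here $\tilde\Delta^2=V(t^*)\varphi_{\tau^2}(t^*)\Delta^2$ for some $t^*$ between $t$ and $t+hy$. The two weights $V(t^*)\varphi_{\tau^2}(t^*)\varphi_1(y)$ and $V(t)\chi_n(t,y)$ have the same limit, uniformly on compact sets, and both are at most $Ce^{-2c(t^2+y^2)}$. Their difference is thus at most $o(1)e^{-c(t^2+y^2)}$. Finally, $\iint\Delta(t,y)^2e^{-c(t^2+y^2)}dt\,dy\le C\omega(r_n)^2$ by Lemma 1 and A3. □

LEMMA 6. *Let $p\to\infty$, and let $\mathcal N$ be a nonrandom set of at most $e^{Cp}$ points $(v,u)$ in a fixed ball. Let $W_n^*$ be a centred Gaussian vector with the covariance of $W_n$ on $\mathcal N$. Then $\max_{\mathcal N}W_n-E(\max_{\mathcal N}W_n^*)\to0$ in probability.*

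*Proof.* Fix $\lambda>0$ and put $\Phi(W)=(\lambda p)^{-1}\log\sum_{\mathcal N}e^{\lambda pW}$, so that $0\le\Phi(W)-\max W\le C/\lambda$. Write $\lambda pW_n=\sum_i\xi_i$ with independent centred vectors $\xi_i$. By Lemma 3 and (9), each coordinate satisfies $E|\xi_i|^k\le k!\,r_n(C\lambda\theta_n)^k$ for $k\ge2$. Since $\theta_n\to0$,
$$
E\big(|\xi_i|^je^{2|\xi_i|}\big)\le C_\lambda r_n\theta_n^j\qquad(j=2,3).
$$
The same bounds hold for Gaussian vectors with the same covariance.

Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with weights proportional to the exponential of the sum of the other summands. Adding $\xi_i$ changes $\lambda p\Phi$ by $\log\langle e^{\xi_i}\rangle$. For $0\le s\le1$, the third derivative of $\log\langle e^{s\xi_i}\rangle$ is bounded in modulus by
$$
\frac{8\langle|\xi_i|^3e^{s\xi_i}\rangle}{\langle e^{s\xi_i}\rangle}\le8\langle|\xi_i|^3e^{|\xi_i|}\rangle\langle e^{|\xi_i|}\rangle\le8\langle|\xi_i|^3e^{2|\xi_i|}\rangle,
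$$
by the inequalities of Jensen and Chebyshev. The weights are independent of $\xi_i$. Replacing the summands one at a time by Gaussian vectors, the first two Taylor terms agree in expectation, so
$$
|E\Phi(W_n)-E\Phi(W_n^*)|\le C_\lambda nr_n\theta_n^3/p=C_\lambda\theta_n\to0.
$$
Also $(\log\langle e^{\xi_i}\rangle)^2\le\langle\xi_i^2e^{2|\xi_i|}\rangle$. The Efron–Stein inequality therefore gives $\mathrm{var}\{\Phi(W_n)\}\le C_\lambda nr_n\theta_n^2/p^2=C_\lambda/p$. Let $n\to\infty$ and then $\lambda\to\infty$. □

*Proof of Theorem* 1. Take $\beta=\beta_0$ in (6). By Lemma 2, with probability tending to one,
$$
c\|\hat\beta-\beta_0\|^2\le|G_n(\hat\beta)|+\delta_n.
$$
Lemma 4(i) gives consistency. By Lemma 4(iii) and (9), the supremum of $|G_n|$ over $B(2^{j+1}r_n)\cap B(\tau/4)$ has expectation at most $C2^j\delta_n$. For large $j$, the displayed inequality can therefore hold somewhere in the shell $2^jr_n<\|\beta-\beta_0\|\le\min(2^{j+1}r_n,\tau/4)$ with probability at most $C2^{-j}$. Summing over $j$ proves the upper bound.

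For the lower bound, fix a small $\rho>0$. Let $\mathcal F_n$ be the event that $L_n(\beta)\le-\rho^2\delta_n$ for some $\beta\in B(\rho r_n)$. On this ball $M\le C\rho^2\delta_n$.

Suppose that $p\to\infty$. The ball of radius $\rho$ in $e^\perp$ contains a $\rho/2$-separated set of between $2^{p-1}$ and $5^{p-1}$ points. On this set, with $v=0$, Lemma 5 and Sudakov's inequality give $E(\max W_n^*)\ge c\rho$. By Lemma 6, $\mathrm{pr}(\mathcal F_n)\to1$ if $\rho$ is small enough.

Suppose instead that $p$ is fixed, and take a single $u$ of length $\rho$. By Lemma 5, $W_n(0,u)$ has standard deviation at least $c\rho p^{-1/2}$. By Lemma 3, its Lyapunov ratio is $O\{(nr_n)^{-1/2}\}=o(1)$. Hence $\liminf\mathrm{pr}(\mathcal F_n)\ge\mathrm{pr}\{N(0,1)>C\rho p^{1/2}\}$.

On $\mathcal F_n$, (6) and the upper bound give $L_n(\hat\beta)\le-\rho^2\delta_n+o_P(\delta_n)$. On the other hand, $L_n\ge G_n$ everywhere. Markov's inequality and (11) yield
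$$
\limsup\mathrm{pr}(\|\hat\beta-\beta_0\|\le\eta r_n)\le C\eta^{1/3}/\rho^2+1-\liminf\mathrm{pr}(\mathcal F_n).
$$
Let $\eta\to0$ and then $\rho\to0$. □

*Proof of Theorem* 2. By (5), $\delta_n/\epsilon\to\Omega(0)/H^2$. By (3), this limit is finite exactly when $\tilde\nu$ has a square-integrable density. Under A1 and A3 that is equivalent to (7). Part (i) follows from Theorem 1.

For (ii), let $g=-q''(\mu)\mu'$ be the density of $\nu$, and let $g^*$ be its Hardy–Littlewood maximal function. Since $g$ is the sum of a bounded function and a square-integrable one, so is $g^*$. By A2, $E\{\|X\|^2g^*(T_0)^2\}<\infty$.

Almost surely $T_0$ is a Lebesgue point of $g$. As $h\to0$, uniformly over bounded $d$,
$$
h^{-1}f_{\beta_0+hd}\to\{\mu(T_0)-Y\}g(T_0)X^{\mathrm T}d,\qquad h^{-2}E(f_{\beta_0+hd}\mid X)\to\tfrac12g(T_0)\mu'(T_0)(X^{\mathrm T}d)^2.
$$
The left sides are dominated by $C\|X\|g^*(T_0)$ and $C\|X\|^2g^*(T_0)$. The first limit therefore holds in $L_2$ and the second in $L_1$. Together with Lemma 4(iii), this gives
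$$
nL_n(\beta_0+n^{-1/2}d)=d^{\mathrm T}U_n+\tfrac12d^{\mathrm T}Jd+o_P(1)
$$
uniformly on compact sets, where $U_n\to N(0,I)$ in distribution. The matrix $J$ is positive definite by Lemma 2. Part (i) and (6) imply that $n^{1/2}(\hat\beta-\beta_0)=-J^{-1}U_n+o_P(1)$. □

*Proof of Proposition* 1. Put $a_k=\lfloor\log_2\{\Omega^\circ(4^{-k})/\Omega^\circ(1)\}\rfloor$, so that $a_0=0$ and $a_k-a_{k-1}\in\{0,1\}$. Let $\xi_k=0$ when $a_k>a_{k-1}$, and let the other $\xi_k$ be independent fair binary digits. The distribution of $\sum_k2^{-k}\xi_k$ is spread equally over $2^{k-a_k}$ dyadic intervals of length $2^{-k}$. Its sum of squared masses is $2^{a_k-k}\asymp2^{-k}\Omega^\circ(4^{-k})$.

Choose $0<K<R\tau$, map this distribution affinely onto $[K/2,K]$, and add the measure with density $e^{-|z|}$. The result is a finite measure $\nu$ of full support that satisfies A3, and it defines a strictly concave $q$. The added density contributes $O(2^{-k})$ to the sum of squared masses, which does not change its order. Lemma 1 and monotonicity give $\Omega\asymp\Omega^\circ$. □

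We next study (8), allowing any continuous nonincreasing function $\Omega\ge0$ that is $O(x^{-3/4})$ at zero.

LEMMA 7. (i) *The value $\mathcal E_\Omega(t)$ depends only on $\Omega$ restricted to $(0,t]$. As a function of $\Omega$ it is monotone, subadditive and homogeneous of degree $1/2$.*

(ii) *The function $\mathcal E_\Omega(t)^2$ is concave in $t$ and is at least $t\Omega(t)$.*

(iii) *If $\Omega(x)=x^{-\alpha}$ with $0<\alpha\le3/4$, then*
$$
\mathcal E_\Omega(t)=\alpha^{-1/2}\,\frac{1+\alpha}{1-\alpha}\,x_0^{(1-\alpha)/2},\qquad x_0=\frac{\alpha t}{1+\alpha}.
$$
*If $\Omega=1$, then $\mathcal E_\Omega(t)=t^{1/2}$.*

*Proof.* Denote the two integrals in (8) by $I_1(\psi)$ and $I_2(\psi)$. We may take $\psi$ constant beyond $t$. Optimizing over multiples of $\psi$ gives $\mathcal E_\Omega(t)^2=\inf_\psi I_1(\psi)I_2(\psi)$.

Each $I_2$ is concave in $t$. Also $I_1\ge\Omega(t)\psi(t)$ and $I_2\ge t/\psi(t)$. This proves (ii), and the case $\Omega=1$ follows by taking $\psi$ constant.

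Monotonicity and homogeneity are immediate. Put $x_y=\sup\{x:\Omega(x)>y\}$. Then $I_1(\psi)=\int_0^{\Omega(0)}\psi(x_y)\,dy$, which increases with $\psi$. Subadditivity follows by using $\min(\psi_1,\psi_2)$, whose reciprocal is at most $1/\psi_1+1/\psi_2$.

For (iii), which parallels Proposition 2 of Chen & Sen (2017), write
$$
I_1+I_2=\int_0^t\big(\alpha x^{-1-\alpha}\psi+1/\psi\big)dx+t^{-\alpha}\psi(t).
$$
On $(0,x_0)$ the integrand is at least $2\alpha^{1/2}x^{-(1+\alpha)/2}$. On $(x_0,t)$ use $1/\psi\ge2/m-\psi/m^2$, where $m^{-2}=\alpha x_0^{-1-\alpha}$. The coefficient of $\psi$ there is then nonpositive, and $\psi\le\psi(t)$. The terms linear in $\psi$ therefore total at least $\psi(t)\{x_0^{-\alpha}-(t-x_0)m^{-2}\}=0$. Thus
$$
I_1+I_2\ge\frac{4\alpha^{1/2}}{1-\alpha}x_0^{(1-\alpha)/2}+\frac{2(t-x_0)}m,
$$
with equality for $\psi(x)=\alpha^{-1/2}\min(x,x_0)^{(1+\alpha)/2}$. □

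We use Theorem 1 of Chen & Sen (2017) in the following form. Let $\xi(y)=\sum_{k\ge1}\gamma_k^2y^k$ with $\sum_k2^k\gamma_k^2<\infty$. Let $Z_N$ be the centred Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi(\sigma^{\mathrm T}\sigma')/N$. Then
$$
E(\max Z_N)\to\frac12\inf_\phi\left\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\right\}, \tag{12}
$$
where $\phi$ ranges over the continuous, concave, nonincreasing, positive functions on $[0,1]$. In their notation $\phi(y)=L-\int_0^y\alpha$. They have an external field in place of the linear term. By rotational invariance, the linear term acts as an external field whose strength converges in mean to $|\gamma_1|$.

LEMMA 8. *Let $\Omega_*(x)=\int_{[0,\infty)}e^{-xy}\varsigma(dy)\le\max(1,x^{-1/2})$ for a nonzero measure $\varsigma$, and put $\Gamma_*(x)=\int_0^x\Omega_*$. Let $Z_N$ be a centred Gaussian field on $\{u\in\mathbb R^N:\|u\|^2=t\}$ with*
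$$
E\{Z_N(u)-Z_N(u')\}^2=2\Gamma_*(\|u-u'\|^2/2)/N.
$$
*Then $E(\max Z_N)\to\mathcal E_{\Omega_*}(t)$.*

*Proof.* The expected maximum depends only on the increments. We may therefore take the covariance to be $\xi(u^{\mathrm T}u'/t)/N$, where $\xi(y)=\Gamma_*(t)-\Gamma_*\{t(1-y)\}$. This function has nonnegative Taylor coefficients.

If $\varsigma$ has bounded support, then $\xi$ is entire and (12) applies. Substituting $\psi(x)=t\phi(1-x/t)$ turns the expression in braces into
$$
\Omega_*(t)\psi(t)-\int_0^t\Omega_*'\psi+\int_0^t1/\psi.
$$
After integration by parts this is the expression in (8). The restriction $\psi(0+)>0$ is harmless because $\Omega_*(0)<\infty$.

In general, split $\varsigma$ at $y=L$. The upper part has Laplace transform at most $e^{-Lx/2}\Omega_*(x/2)\le CL^{-1/4}x^{-3/4}$ on $(0,2t]$. By Dudley's inequality, the corresponding independent component of $Z_N$ has expected maximum at most $CL^{-1/8}$, uniformly in $N$. By Lemma 7, removing it changes $\mathcal E_{\Omega_*}(t)$ by at most $CL^{-1/8}$. Let $L\to\infty$. □

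*Proof of Theorem* 3. Write $\mathcal E_n=\mathcal E_{\Omega_n}$. A change of variable and (5) give
$$
\epsilon^{1/2}\mathcal E_\Omega(\delta_nt)-H\delta_nt/2=H\delta_n\{\mathcal E_n(t)-t/2\}.
$$
By (4), $\Omega_n$ lies between $\min(1,x^{-1/2})$ and $\max(1,x^{-1/2})$. Lemma 7 then gives $\mathcal E_n(1)\ge1$ and $\mathcal E_n(t)\le C\max(t^{1/4},t^{1/2})$. So $\mathcal E_n(t)-t/2$ attains its maximum, and does so only within a fixed compact subset of $(0,\infty)$.

Two distinct maximizers would have different values of $\mathcal E_n$. Concavity of $\mathcal E_n^2$ and strict concavity of the square root would make their midpoint strictly better. Thus $t_n$ is unique and $t_n\asymp\delta_n$.

It suffices to prove the limits along a further subsequence of any given subsequence. By (3), each $\Omega_n$ is a Laplace transform. By Helly's theorem and the continuity theorem for Laplace transforms, we may assume that $\Omega_n\to\Omega_*$ locally uniformly on $(0,\infty)$, with $\Omega_*$ as in Lemma 8 and obeying the same bounds as $\Omega_n$.

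For each $\eta>0$ and $t>0$, eventually $|\Omega_n-\Omega_*|\le\eta x^{-3/4}$ on $(0,t]$. Lemma 7 therefore gives $\mathcal E_n\to\mathcal E_*=\mathcal E_{\Omega_*}$, locally uniformly by concavity. Consequently $t_n/\delta_n\to t_*$, the unique maximizer of $\mathcal E_*(t)-t/2$, and $m_n/(H\delta_n)\to\mathcal E_*(t_*)-t_*/2>0$. Also $\Gamma_n\to\Gamma_*$ locally uniformly.

We claim that, uniformly over bounded $v$ and $t\ge0$,
$$
\sup_{\|u\|^2=t}W_n(v,u)=\mathcal E_*(t)+o_P(1). \tag{13}
$$
By (11) it is enough to fix $v$ and $t>0$. Let $\mathcal N$ be a maximal $\eta$-separated subset of the sphere $\{u\perp e:\|u\|^2=t\}$. By Lemma 5, the ratios of the increment variances of $W_n^*$ and $Z_{p-1}$ tend to one uniformly on $\mathcal N$. The Sudakov–Fernique inequality, applied in both directions, and Lemma 6 give
$$
\max_{\mathcal N}W_n=E\big(\max_{\mathcal N}Z_{p-1}\big)+o_P(1).
$$
Passing from $\mathcal N$ to the sphere costs at most $C\eta^{1/3}+o(1)$ in expectation. For $W_n$ this follows from (11), and for $Z_{p-1}$ from Dudley's inequality. Lemma 8 and $\eta\to0$ prove (13).

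Write $\hat\beta=\beta_0+r_n(\hat ve+\hat u)$. Theorem 1 shows that $\hat v$ and $\|\hat u\|$ are $O_P(1)$. By (10), (13) and (6),
$$
\frac{\|\hat u\|^2}2-\mathcal E_*(\|\hat u\|^2)+\frac{H_1\hat v^2}{2H}-o_P(1)\ \le\ \frac{L_n(\hat\beta)}{H\delta_n}\ \le\ \frac{t_*}2-\mathcal E_*(t_*)+o_P(1).
$$
Since $t_*$ is the unique maximizer, $\|\hat u\|^2\to t_*$ and $\hat v\to0$ in probability. All three limits follow. □

*Proof of Corollaries* 1–3. Under regular variation, $\Omega_*(x)=x^{-\alpha}$. By Lemma 7(iii), the first-order condition for $t_*$ is $t_*=(1-\alpha)\mathcal E_*(t_*)$. Solving it gives Corollary 1.

Under the invariance assumption, $\hat u/\|\hat u\|$ is uniform on the unit sphere of $e^\perp$. It has the distribution of a standard Gaussian vector in $e^\perp$ divided by its length. Since $A_n\hat\beta=r_nA_n\hat u$ and $r_n^2\|\hat u\|^2/t_n\to1$, Corollary 2 follows.

The excess misclassification risk equals $M(\hat\beta)$ computed with $\nu$ replaced by an atom of mass $2$ at $z_0$. The derivation of the expansion in (10) applies to this measure, and Theorem 3 gives Corollary 3. □

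*Proof of Theorem* 4. Write $L_n(\beta)$ for the criterion at $(\beta^{\mathrm T},0)^{\mathrm T}$. Put $\zeta=B_n\|\hat\beta^{(\mathrm{II})}\|_1$, $\Lambda_n=\lambda_nw^{(\mathrm{II})}_{\min}/B_n$ and $\hat T=X^{(\mathrm I)\mathrm T}\hat\beta^{(\mathrm I)}$. Setting $\hat\beta^{(\mathrm{II})}$ to zero moves each linear predictor by at most $\zeta$. By (1) and the definition of $\hat\beta$, uniformly over $\beta$ in a fixed neighbourhood of $\beta_0^{(\mathrm I)}$,
$$
L_n(\hat\beta^{(\mathrm I)})+\Lambda_n\zeta\le L_n(\beta)+P_n\,\nu[\hat T-\zeta,\hat T+\zeta]+o_P(r_n)\|\hat\beta^{(\mathrm I)}-\beta\|+o_P(\delta_n). \tag{14}
$$

Take $\beta=\beta_0^{(\mathrm I)}$. The $\nu$-term is at most $C(1+\zeta)$, and $L_n(\hat\beta^{(\mathrm I)})\ge-o_P(1)$ by Lemma 4(i). Since $\Lambda_n\to\infty$, we obtain $\zeta=o_P(1)$.

With probability tending to one, we then have $\zeta\le1$ and $a/2\le\|\hat\beta^{(\mathrm I)}\|\le b$. Lemma 4(ii) bounds the $\nu$-term by $K_n\zeta+o_P(\delta_n)$. Because $\Lambda_n>2K_n$ with probability tending to one, (14) implies (6).

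Theorem 1 and Lemma 4(iii) now give $\|\hat\beta^{(\mathrm I)}-\beta_0^{(\mathrm I)}\|=O_P(r_n)$ and $L_n(\hat\beta^{(\mathrm I)})\ge-O_P(\delta_n)$. Returning to (14) with $\beta=\beta_0^{(\mathrm I)}$, we find $\Lambda_n\zeta=O_P(\delta_n)$. Hence $\|\hat\beta^{(\mathrm{II})}\|_1\le\zeta=o_P(\delta_n)$. □
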